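# The Hardness of Locating Logit Equilibria in Two Person Partnership Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbed best response dynamics converge to the set of perturbed equilibria in two person partnership (common payoff) games. We show that, for the logit perturbation, this set is computationally hard to approach. Fix $\gamma\in(0,1)$ and consider $n\times n$ games with rational payoffs in $[0,1]$ and noise level at least $n^{-\gamma}$. It is CLS-hard to find a mixed strategy within total variation distance $1-\gamma$ of the first player's strategy in some logit equilibrium. The task is PLS-hard if that equilibrium must be stable. Finding an approximate rest point, with the accuracy written in binary, is CLS-complete. Without any complexity assumption, some orbits stay a constant distance from every logit equilibrium for a time $\exp(\Omega(\sqrt n))$, at a noise level of at least $n^{-5}$.

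*Journal of Economic Literature* classification numbers: C63, C72, D83.

Keywords: Learning, Logit Dynamics, Quantal Response Equilibrium, Potential Games, Computational Complexity.

## 1 Introduction

The classical successes of learning theory come from two opposite kinds of game. Fictitious play converges when interests are strictly opposed (Robinson, 1951) and when they coincide (Monderer and Shapley, 1996). Hofbauer and Hopkins (2005) carried both results over to the perturbed best response dynamics. Their Theorem 3.2 gives convergence to the unique perturbed equilibrium of a zero sum game. Their Theorem 3.3 gives convergence to the set of perturbed equilibria of a partnership game.

The two proofs use nearly the same Lyapunov calculation. Yet for the logit rule the first yields a fast rate of convergence, while the second gives no bound on the time needed to come near an equilibrium. One might expect that such a bound could be supplied. A Nash equilibrium of a two person partnership game can be read off from the largest entry of the payoff matrix, and states that are almost at rest can be found quickly (Cen, Chen and Chi, 2022).

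This paper shows that, under a standard complexity assumption, no such improvement is possible for these dynamics or for any other procedure. The obstruction applies even to very crude approximations. Unless every problem in the class CLS can be solved in polynomial time, no polynomial time method can always find a mixed strategy that shares one per cent of its probability mass with a logit equilibrium strategy. This holds for $n\times n$ games with payoffs in $[0,1]$ and noise at least $n^{-0.01}$, and $0.01$ may be replaced in both places by any positive constant. For stable equilibria the task is hard for the larger class PLS. We also give an unconditional lower bound on the convergence time of the dynamics.

The closest earlier result is that of Ghosh and Hollender (2024). They show that finding a *symmetric* Nash equilibrium of a symmetric partnership game is CLS-complete. Our result differs in three ways. First, their hardness depends on excluding the easy asymmetric equilibria, whereas our CLS-hardness result allows any logit equilibrium. Here it is the noise that makes the problem hard. Second, their reduction uses exponentially accurate solutions, whereas any constant overlap suffices for ours. Third, we obtain a stronger bound for stable equilibria.

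The proof rests on an embedding theorem. We construct a partnership game whose perturbed potential is constant, up to an exponentially small error, along a large family of states with many parameters. A tiny change in payoffs then imprints a prescribed polynomial on this family. A global analysis shows that every logit equilibrium represents an approximate critical point of the polynomial. A local analysis shows that every stable one also satisfies the second order condition for a minimum. Finally, we choose the polynomial so that these points display a solution of a hard problem, written in an error correcting code.

## 2 Logit Learning Dynamics

A partnership game is given by an $n\times n$ matrix $A$. Both players receive $a_{ij}$ when the first chooses $i$ and the second chooses $j$. Let $S_n$ be the simplex of mixed strategies, $\mathbb R^n_0$ its tangent space, and $\|\cdot\|$ the $\ell_1$ norm. At noise level $\varepsilon>0$ the logit responses are

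$$p_i(y)=\frac{\exp((Ay)_i/\varepsilon)}{\sum_l\exp((Ay)_l/\varepsilon)},\qquad q_j(x)=\frac{\exp((A^Tx)_j/\varepsilon)}{\sum_l\exp((A^Tx)_l/\varepsilon)},$$

and the dynamics are

$$\dot x=p(y)-x,\qquad \dot y=q(x)-y. \tag{1}$$

The rest points are the *logit equilibria* of McKelvey and Palfrey (1995). A state is a *$\delta$-rest point* if $\|p(y)-x\|\le\delta$ and $\|q(x)-y\|\le\delta$. The *overlap* of two mixed strategies $x,x'$ is $\sum_i\min(x_i,x_i')$, which is one minus their total variation distance.

Write $H$ for entropy and $\mathrm{KL}$ for relative entropy. The perturbed potential $U(x,y)=x\cdot Ay+\varepsilon H(x)+\varepsilon H(y)$ satisfies

$$U(p(y),y)-U(x,y)=\varepsilon\,\mathrm{KL}(x|p(y))\ge\tfrac\varepsilon2\|p(y)-x\|^2 \tag{2}$$

by Pinsker's inequality, and similarly for the second player. The calculation in Theorem 3.3 of Hofbauer and Hopkins gives

$$\dot U=\varepsilon\big[\mathrm{KL}(x|p)+\mathrm{KL}(p|x)+\mathrm{KL}(y|q)+\mathrm{KL}(q|y)\big]\ge\varepsilon\big(\|\dot x\|^2+\|\dot y\|^2\big). \tag{3}$$

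We call a logit equilibrium *stable* if the linearisation of (1) has no eigenvalue with positive real part. This is weaker than Lyapunov stability, so our lower bound applies to that notion too.

**Lemma 2.1** *A logit equilibrium $(x,y)$ is stable if and only if*

$$\frac2\varepsilon\,\xi\cdot A\xi'-\sum_i\frac{\xi_i^2}{x_i}-\sum_j\frac{\xi_j'^2}{y_j}\le0\quad\text{for all }\xi,\xi'\in\mathbb R^n_0. \tag{4}$$

**Proof:** The linearisation sends $(\xi,\xi')$ to $(Q_1A\xi'/\varepsilon-\xi,\;Q_2A^T\xi/\varepsilon-\xi')$, where $Q_1=\operatorname{diag}(x)-xx^T$ and $Q_2=\operatorname{diag}(y)-yy^T$. It is self-adjoint on $\mathbb R^n_0\times\mathbb R^n_0$ for the inner product with weights $1/x_i$ and $1/y_j$. Its quadratic form is the left side of (4). QED

The left side of (4) is the Hessian of $U/\varepsilon$. Hence a maximiser of $U$ is stable, and stable equilibria always exist.

The class PLS consists of local search problems, and PPAD is the class of approximate Brouwer fixed point problems. The class CLS (Daskalakis and Papadimitriou, 2011) equals their intersection (Fearnley et al., 2022). A task is *hard* for a class if a complete problem of the class reduces to it, by polynomial time translations of instances and of solutions. We use two published results, in which all numbers are written in binary.

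**KKT.** Given a quadratic polynomial $f$ with rational coefficients and a rational $\nu>0$, find $u\in[-1,1]^d$ such that $\partial_if(u)\le\nu$ whenever $u_i>-1$, and $\partial_if(u)\ge-\nu$ whenever $u_i<1$. This problem is CLS-complete (Fearnley et al., 2024).

**CUT.** Given nonnegative integer weights $w_{ij}=w_{ji}$ with $w_{ii}=0$, find $u\in\{-1,1\}^d$ such that $u_i\sum_jw_{ij}u_j\le0$ for all $i$. This problem, local max-cut, is PLS-complete (Schäffer and Yannakakis, 1991).

## 3 Embedding a Polynomial in a Partnership Game

Call a rational polynomial $P(z_1,\dots,z_k)$ *pairwise* if it has the form

$$P(z)=\sum_r\kappa_r\,z_{b_r}^{\alpha_r}z_{c_r}^{\beta_r},\qquad \alpha_r,\beta_r\in\{0,1,2\}, \tag{5}$$

where $b_r=c_r$ is allowed. A point $z\in[-3,3]^k$ is *$\delta$-critical* if, for each $b$,

$$\partial_bP(z)\le\delta\ \text{ when }z_b\ge-2,\qquad \partial_bP(z)\ge-\delta\ \text{ when }z_b\le2. \tag{6}$$

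It is *$\delta$-minimal* if, in addition, $\zeta\cdot P''(z)\zeta\ge-\delta$ for every $\zeta\in[-1,1]^k$ supported on $\{b:|z_b|\le2\}$.

Each variable will be represented by a block of strategies. Within a block the players choose numbers $s,s'$ and both lose $e^{s+s'}$. A logit response is then nearly uniform up to a cutoff and negligible beyond it. The loss is unchanged when $s$ rises and $s'$ falls by the same amount, so the two cutoffs can slide in opposite directions. The position of the cutoff will be the value of the variable. Our first lemma shows that this freedom survives on a finite grid.

Let $M$ be a large integer and put

$$h=1/M,\qquad \eta=e^{-M/2},\qquad G=h\mathbb Z\cap[-4M,3M].$$

We write $\tilde O(a)$ for a quantity bounded in absolute value by $M^Ca$, with $C$ an absolute constant. All estimates assume that $M$ exceeds an absolute constant. The profile with cutoff $\tau$ is $w(s,\tau)=\exp(-e^{s-\tau})$. Its derivatives are

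$$\partial_\tau w=e^{s-\tau}w,\qquad \partial_\tau^2w=(e^{2(s-\tau)}-e^{s-\tau})w.$$

Define

$$F_j(\tau)=h\sum_{s\in G}s^jw(s,\tau)\quad(j=0,1),\qquad R(\tau)=h\sum_{s\in h\mathbb Z,\ s>3M}\partial_\tau w(s,\tau)\ge0,$$

and the polynomials

$$\bar F_0(\tau)=F_0(0)+\tau,\qquad \bar F_1(\tau)=F_1(0)+F_1'(0)\tau+\tau^2/2.$$

**Lemma 3.1**

*(i) If $\tau\ge-3M$, then $F_0'(\tau)=1-R(\tau)+\tilde O(\eta^2)$.*

*(ii) If $\tau\le5M/2$, then $R(\tau)=\tilde O(\eta^2)$. If $\tau\ge3M$, then $R(\tau)\ge he^{-3}$.*

*(iii) If $|\tau|\le3M$, then $F_j-\bar F_j$ and its first two derivatives are $\tilde O(\eta^2+R(\tau))$ at $\tau$.*

**Proof:** For $j\in\{0,1\}$ and $l\in\{1,2\}$, the Schwartz function $g(s)=s^je^{ls}\exp(-e^s)$ satisfies $\int g(s)e^{i\omega s}ds=\Gamma^{(j)}(l+i\omega)$. This is $O(e^{-|\omega|})$ by Stirling's formula. Poisson summation therefore gives, uniformly in $\tau$,

$$h\sum_{s\in h\mathbb Z}g(s-\tau)=\Gamma^{(j)}(l)+O(e^{-2\pi M}).$$

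Now $\Gamma(1)=\Gamma(2)=1$ and $\Gamma'(2)-\Gamma'(1)=1$. So the sums for $F_0',F_0'',F_1',F_1''$, when extended to all of $h\mathbb Z$, equal $1,\ 0,\ \tau+\Gamma'(1),\ 1$ up to $\tilde O(\eta^2)$. For the last two we use $|\tau|\le3M$. If $\tau\ge-3M$, the terms with $s<-4M$ total $\tilde O(e^{-M})=\tilde O(\eta^2)$. This proves (i).

In each of these sums, the terms with $e^{s-\tau}>M^2$ total $\tilde O(\eta^2)$. This gives the first part of (ii). For the second, keep only the term with $s\in(\tau,\tau+h]$.

For (iii), each remaining term with $s>3M$ is $\tilde O(1)$ times the corresponding term of $R$. This proves the claim for both derivatives. The claim for the values follows by integrating from $0$, since $R$ is increasing on $(-\infty,3M]$ and $R(0)=\tilde O(\eta^2)$. QED

**Theorem 3.2** *Given a pairwise polynomial $P$ in $k$ variables and a rational $\delta\in(0,1)$, one can construct in polynomial time a rational $n\times n$ matrix $A$ with entries in $[0,1]$, rationals $\varepsilon\in[n^{-5},1]$ and $\rho>0$, and a partition of the strategies into $3k$ blocks, with the following property.*

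*Let $(x,y)$ be a logit equilibrium, at noise level $\varepsilon$, of any partnership game whose payoffs are within $\rho$ of those of $A$. Let $X_b$ be the probability that $x$ gives to block $b$. Then $P$ has a $\delta$-critical point $z$ with*

$$|12kX_b-4-z_b|\le1/k\qquad(b=1,\dots,k). \tag{7}$$

*If $(x,y)$ is stable, then $z$ is $\delta$-minimal.*

**Proof:** Dividing $P$ and $\delta$ by the same number, we may assume $\sum_r|\kappa_r|\le1$. Let $M$ be an integer of size at least $C_0(k^2+\log(1/\delta))$, with $C_0$ a large absolute constant. Any such $M$ works, and the algorithm takes one of that order. Put $K=3k$ and $T=M^{10}$. Each player's strategies are the pairs $(b,s)$ with $1\le b\le K$ and $s\in G$, so $n=K(7M^2+1)$. We call the blocks $b>k$ *spare*.

*The construction.* Comparing $w(s,0)$ with the indicator of $s\le0$ shows that $|F_0(0)-4M|\le2$. Hence the function $\lambda\mapsto K\lambda(2F_0(0)-\log\lambda)$ has slope at least one on $(0,2M]$. Define $\lambda_0\in[M^{-3},1]$ and $\ell$ by

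$$K\lambda_0(2F_0(0)+\ell)=2,\qquad \ell=-\log\lambda_0\in[0,3\log M]. \tag{8}$$

Every polynomial $\Pi(\tau)$ of degree at most two can be written uniquely as $a+\lambda_0(a_0\bar F_0+a_1\bar F_1)$. Call $a_0+a_1s$ the *weight* of $\Pi$. Let $m_b[\Pi]\in\mathbb R^n$ have entry $a+a_0+a_1s$ at $(b,s)$, and entry $a$ outside block $b$. Set

$$f_r=m_{b_r}\big[(\tau/M)^{\alpha_r}\big],\qquad g_r=m_{c_r}\big[((\ell-\tau)/M)^{\beta_r}\big],\qquad D=\sum_r\kappa_rf_rg_r^T.$$

All of their entries are $\tilde O(1)$. Define

$$A^*_{(b,s),(c,s')}=-\mathbf 1_{b=c}\min(e^{s+s'},T)-\eta D_{(b,s),(c,s')}. \tag{9}$$

These entries can be computed to within $\eta^2/2$ in polynomial time. To obtain $A$, add $T+1$ to the rational approximations and multiply by $\varepsilon=1/(T+2)\ge n^{-5}$. Take $\rho=3^{-M}\varepsilon/2$.

Undoing this normalisation, it suffices to consider a logit equilibrium $(x,y)$ at noise level one, for a matrix within $\eta^2$ of $A^*$. We state formulas for the first player and use their counterparts for the second.

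*Step 1: the shape of an equilibrium.* By linearity, $Dy=\sum_bm_b[\Phi_b]$ and $D^Tx=\sum_bm_b[\Psi_b]$, where

$$\Phi_b(\tau)=\sum_{r:b_r=b}\kappa_r(g_r\cdot y)\Big(\frac\tau M\Big)^{\alpha_r},\qquad \Psi_b(\tau)=\sum_{r:c_r=b}\kappa_r(f_r\cdot x)\Big(\frac{\ell-\tau}M\Big)^{\beta_r}.$$

Let $\varphi_b$ be the weight of $\Phi_b$. It is $\tilde O(1)$ on $G$. For a constant $\lambda>0$, the equilibrium condition reads

$$x_{bs}=h\lambda\exp\big(-L_b(s)-\eta\varphi_b(s)+\tilde O(\eta^2)\big),\qquad L_b(s)=\sum_{s'}\min(e^{s+s'},T)\,y_{bs'}. \tag{10}$$

Let $\mu$ be the corresponding constant for $y$. We have $L_b\ge0$, $L_b(-4M)\le e^{-M}$ and $\sum x_{bs}=1$. It follows that $M^{-3}\le\lambda\le2M$, and likewise for $\mu$. Consequently,

$$L_b(s)\le1\ \Rightarrow\ x_{bs}\ge M^{-5},\qquad L_b(s)\ge M^2\ \Rightarrow\ x_{bs}\le4e^{-M^2}. \tag{11}$$

We claim that the cap $T$ has almost no effect, in the sense that

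$$e^{s+s'}>T\ \Rightarrow\ x_{bs}\,y_{bs'}\le4e^{-M^2}. \tag{12}$$

Let $s_0$ be the largest grid point with $L_b(s_0)\le1$. Call $s'$ *high* if $e^{s_0+s'}\ge M^7$. Since $x_{bs_0}\ge M^{-5}$, the second player's loss at a high $s'$ is at least $M^2$, and so $y_{bs'}\le4e^{-M^2}$.

If $e^{s+s'}>T$ and $s'$ is not high, then $e^{s-s_0}>M^3$. In particular $s_0$ is not the last grid point, so $L_b(s_0)\ge e^{-h}L_b(s_0+h)\ge1/2$. High strategies contribute at most $1/4$ to $L_b(s_0)$. Every other contribution grows by a factor of at least $M^3$ when $s_0$ is replaced by $s$. Thus $L_b(s)\ge M^3/4\ge M^2$, and (11) proves (12).

Define the cutoffs $\tau_b,\sigma_b\ge-3M$ by

$$e^{-\tau_b}=\sum_se^sy_{bs},\qquad e^{-\sigma_b}=\sum_se^sx_{bs}.$$

By (12), $0\le x_{bs}(e^{s-\tau_b}-L_b(s))\le e^{-M^2/2}$. Since $1-e^{-a}\le a$, equation (10) becomes

$$x_{bs}=h\lambda\,w(s,\tau_b)\big(1-\eta\varphi_b(s)+\tilde O(\eta^2)\big)+O(e^{-M^2/2}). \tag{13}$$

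The last term remains negligible after multiplication by any factor $e^{O(M)}$.

*Step 2: the normalising constants.* Put $E_b=e^{-\tau_b-\sigma_b}$. By definition,

$$E_b=\sum_se^{s-\tau_b}x_{bs}=\sum_se^{s-\sigma_b}y_{bs}. \tag{14}$$

Then (13) and Lemma 3.1(i) give

$$E_b=\lambda(1-R(\tau_b))+\tilde O(\eta)=\mu(1-R(\sigma_b))+\tilde O(\eta). \tag{15}$$

Summing (13) gives

$$1=\lambda\sum_bF_0(\tau_b)+\tilde O(\eta)=\mu\sum_bF_0(\sigma_b)+\tilde O(\eta). \tag{16}$$

If $\tau_b\ge0$, then $x_{b0}\ge M^{-5}$ by (11), and hence $\sigma_b\le5\log M$. So in every block at least one of $R(\tau_b)$ and $R(\sigma_b)$ is $\tilde O(\eta^2)$.

Suppose that $\lambda\ge\mu$, the other case being symmetric. If every $\tau_b$ exceeded $5M/2$, we would have $F_0(\tau_b)\ge F_0(\sigma_b)+2M$ for every $b$, contradicting (16). So $R(\tau_b)=\tilde O(\eta^2)$ for some $b$, and (15) gives $\lambda-\mu=\tilde O(\eta)$.

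Equation (15) now shows that both $R(\tau_b)$ and $R(\sigma_b)$ are $\tilde O(\eta)$ in every block. Therefore $\tau_b,\sigma_b<3M$ and $\tau_b+\sigma_b=-\log\lambda+\tilde O(\eta)$. Adding the two equations in (16) and using Lemma 3.1(iii), we find

$$K\lambda(2F_0(0)-\log\lambda)=2+\tilde O(\eta).$$

Comparison with (8) yields

$$\lambda,\ \mu,\ E_b=\lambda_0+\tilde O(\eta),\qquad \tau_b+\sigma_b=\ell+\tilde O(\eta). \tag{17}$$

*Step 3: reading off the variables.* Set $z_b=\tau_b/M\in[-3,3]$ for all $K$ blocks. By (8), (13) and (17),

$$4KX_b=\frac{8(F_0(0)+\tau_b)}{2F_0(0)+\ell}+\tilde O(\eta)=4+z_b+O\Big(\frac{\log M}M\Big).$$

This proves (7). Since $\sum_bX_b=1$, it also shows that the mean of $z_1,\dots,z_K$ lies in $[-1/4,1/4]$.

Let $\Pi$ have coefficients $\tilde O(1)$ and weight $\varphi$. By (13), (17) and Lemma 3.1(iii),

$$m_b[\Pi]\cdot x=\Pi(\tau_b)+\tilde O(\eta),\qquad h\lambda\sum_s\varphi(s)\,\partial_\tau^jw(s,\tau_b)=\Pi^{(j)}(\tau_b)+\tilde O(\eta) \tag{18}$$

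for $j=1,2$. In particular, $f_r\cdot x=z_{b_r}^{\alpha_r}+\tilde O(\eta)$ and $g_r\cdot y=z_{c_r}^{\beta_r}+\tilde O(\eta)$. The product rule applied to (5) then gives

$$\Phi_b'(\tau_b)-\Psi_b'(\sigma_b)=\partial_bP(z)/M+\tilde O(\eta).$$

*Step 4: the first order conditions.* Using (18), we can sharpen (15) to

$$E_b=\lambda(1-R(\tau_b))-\eta\Phi_b'(\tau_b)+\tilde O(\eta^2)=\mu(1-R(\sigma_b))-\eta\Psi_b'(\sigma_b)+\tilde O(\eta^2).$$

Subtracting,

$$\frac\eta M\,\partial_bP(z)=\lambda-\mu-\lambda R(\tau_b)+\mu R(\sigma_b)+\tilde O(\eta^2). \tag{19}$$

By Lemma 3.1(ii) and (17), $R(\tau_b)=\tilde O(\eta^2)$ if $z_b\le2$, and $R(\sigma_b)=\tilde O(\eta^2)$ if $z_b\ge-2$.

The left side of (19) vanishes on spare blocks. Some spare block has $z_b\le2$, since otherwise the mean of the $z_b$ would exceed $(4k-3k)/3k=1/3$. Likewise, some spare block has $z_b\ge-2$. These blocks bound $\lambda-\mu$ from above and below, giving $\lambda-\mu=\tilde O(\eta^2)$. Now (19) yields (6) with tolerance $\tilde O(\eta)$, which is at most $\delta$ by the choice of $M$.

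Equation (19) also shows that both $R(\tau_b)$ and $R(\sigma_b)$ are $\tilde O(\eta^2)$ on every spare block, since one of them is.

*Step 5: the second order condition.* Suppose that $(x,y)$ is stable. Let $\zeta\in[-1,1]^k$ be supported where $|z_b|\le2$. Extend it by $\zeta_{k+1}=-\sum_{b\le k}\zeta_b$, and by zero on the other spare blocks. Both $R$ terms are $\tilde O(\eta^2)$ on the support of $\zeta$. Define

$$\xi_{bs}=\zeta_be^{s-\tau_b}x_{bs}/E_b,\qquad \xi'_{bs}=-\zeta_be^{s-\sigma_b}y_{bs}/E_b.$$

By (14), these vectors lie exactly in $\mathbb R^n_0$. Put

$$\chi_b=\sum_se^{2(s-\tau_b)}x_{bs}/E_b,\qquad \chi_b'=\sum_se^{2(s-\sigma_b)}y_{bs}/E_b.$$

Substitute in (4), and use (12) to remove the cap. This gives

$$\sum_b\frac{\zeta_b^2}{E_b}\,(2\chi_b\chi_b'-\chi_b-\chi_b')-2\eta\,\xi\cdot D\xi'\le\tilde O(\eta^2). \tag{20}$$

On the support of $\zeta$, equations (13), (14), (18) and Lemma 3.1(iii) give

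$$E_b(\chi_b-1)=\lambda F_0''(\tau_b)-\eta\Phi_b''+\tilde O(\eta^2)=-\eta\Phi_b''+\tilde O(\eta^2).$$

Similarly, $E_b(\chi_b'-1)=-\eta\Psi_b''+\tilde O(\eta^2)$. Since

$$2\chi\chi'-\chi-\chi'=(\chi-1)+(\chi'-1)+2(\chi-1)(\chi'-1),$$

the sum in (20) equals $-\eta\lambda_0^{-2}\sum_b\zeta_b^2(\Phi_b''+\Psi_b'')+\tilde O(\eta^2)$.

Write $\partial_\zeta$ for differentiation in $z$ along $\zeta$. Then (18) also gives

$$f_r\cdot\xi=\frac{\partial_\zeta z_{b_r}^{\alpha_r}}{\lambda_0M}+\tilde O(\eta),\qquad g_r\cdot\xi'=\frac{\partial_\zeta z_{c_r}^{\beta_r}}{\lambda_0M}+\tilde O(\eta).$$

Up to $\tilde O(\eta^2)$, the left side of (20) is therefore $-\eta(\lambda_0M)^{-2}$ times

$$\sum_r\kappa_r\Big[(\partial_\zeta^2z_{b_r}^{\alpha_r})\,z_{c_r}^{\beta_r}+2(\partial_\zeta z_{b_r}^{\alpha_r})(\partial_\zeta z_{c_r}^{\beta_r})+z_{b_r}^{\alpha_r}\,(\partial_\zeta^2z_{c_r}^{\beta_r})\Big]=\zeta\cdot P''(z)\zeta.$$

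Hence $\zeta\cdot P''(z)\zeta\ge-\tilde O(\eta)\ge-\delta$. QED

## 4 A Hardness Result

We now choose the polynomial. It must impose the constraints of the problem KKT sharply, and it must make the solution legible from a rough estimate of $z$.

Let $f$ be a quadratic polynomial in $u_1,\dots,u_d$ whose coefficients have absolute values summing to at most one. On $[-3,3]^d$, each $\partial_if$ is bounded by $6$ and is $2$-Lipschitz in the maximum norm. Let $\theta=2^{-m}\le1/(10d)$, and put $L=15m$ and $\delta_0=\theta^{100}$.

For each $i$ introduce variables $v_{i1},\dots,v_{iL}$, with the conventions $v_{i0}=u_i$ and $v_{i,L+1}=0$. Define the pairwise polynomial

$$P_0=\theta^2f(u)+\sum_{i=1}^d\sum_{l=0}^Lr_{il}^2,\qquad r_{il}=v_{il}^2-v_{i,l+1}.$$

Repeated squaring makes the added penalty negligible inside $[-1,1]^d$ and steep just outside it.

**Lemma 4.1** *At a $\delta_0$-critical point of $P_0$, we have $|u_i|\le1+\theta$ for every $i$. Moreover, $\partial_if(u)\le\theta$ if $u_i\ge-1+\theta$, and $\partial_if(u)\ge-\theta$ if $u_i\le1-\theta$.*

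*If the point is $\delta_0$-minimal, then $\zeta\cdot f''\zeta\ge-\theta$ for every $\zeta\in[-1,1]^d$ supported on $\{i:|u_i|\le1-\theta\}$.*

**Proof:** Fix $i$ and drop it from the notation. The derivatives are

$$\partial_uP_0=\theta^2\partial f+4ur_0,\qquad \partial_{v_l}P_0=4v_lr_l-2r_{l-1}\quad(1\le l\le L).$$

We first bound the residuals from below. Clearly $r_L\ge0$. If $v_l\le0$, then $r_{l-1}\ge0$. If $v_l>0$, then (6) gives $r_{l-1}\ge2v_lr_l-\delta_0$. Backward induction yields

$$r_l\ge-7^L\delta_0\ge-\theta^{55}\quad\text{for all }l. \tag{21}$$

With (6), this implies that $\partial f\le\theta$ when $u\ge0$, and $\partial f\ge-\theta$ when $u\le0$.

Suppose that $|u|>1+\theta$. Then $4|u|r_0\le\delta_0+6\theta^2$, so $r_0\le\theta$. Whenever $|v_{l-1}|\ge1+\theta$ and $r_{l-1}\le\theta$, we have $v_l\ge1+\theta$. Then (6) gives $4v_lr_l\le\delta_0+2\theta$, so $r_l\le\theta$. At $l=L$ this contradicts $r_L=v_L^2$.

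Now suppose that $|u|\le1-\theta$. If $v_l<0$ for some $l\ge1$, then (6) and (21) give

$$2|v_l|\le2r_{l-1}\le\delta_0+4|v_l|\theta^{55},$$

so $|v_l|\le\delta_0$. Together with (21), this shows that $|v_l|\le v_{l-1}^2+\theta^{55}$ for every $l\ge1$.

While $|v_l|\ge1/4$, the gap $1-|v_l|$ therefore grows by a factor of at least $9/8$ at each step. So $|v_l|<1/4$ within $6m$ steps, and thereafter $|v_{l+1}|\le|v_l|/4+\theta^{55}$. Hence all $|v_l|\le1$, and $|v_L|\le2\theta^{18}$. Both inequalities in (6) now apply and give $|r_{l-1}|\le2|r_l|+\delta_0$. Consequently,

$$|r_l|\le5\cdot2^{L-l}\theta^{36}. \tag{22}$$

In particular $|r_0|\le5\theta^{21}$, so $|\partial f|\le\theta$. This completes the first order claims.

For the last claim, extend $\zeta$ along each chain by $\zeta_{l+1}=2v_l\zeta_l$ for $l<L$, so that $|\zeta_l|\le2^l$. By (22), each chain contributes

$$\sum_l4r_l\zeta_l^2+8v_L^2\zeta_L^2\le80\,\theta^6$$

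to the second derivative of $P_0$ along $\zeta$. Applying minimality to $2^{-L}\zeta$ gives $\theta^2\zeta\cdot f''\zeta+80d\theta^6\ge-4^L\delta_0=-\theta^{70}$. The claim follows. QED

Next we attach a computation to $u$. A *circuit* is a sequence of gates $z_g=p_g$, for $g=1,\dots,N$. Each $p_g$ is a sum of univariate rational polynomials of degree at most two in the inputs $u_i$ and the earlier gates. We require that its coefficients have absolute values summing to at most $4$, and that all exact gate values lie in $[-1,1]$ for every $u\in[-3,3]^d$. A circuit can multiply two gate values, because

$$ab=2\Big(\frac{a+b}2\Big)^2-\frac{a^2}2-\frac{b^2}2.$$

Put $\omega=\delta_0/(6000\cdot25^N)$ and $\delta=\omega^{N+1}$, and define

$$P=P_0+\sum_{g=1}^N\omega^g(z_g-p_g)^2. \tag{23}$$

This polynomial is again pairwise.

**Lemma 4.2** *A $\delta$-critical point of $P$ restricts to a $\delta_0$-critical point of $P_0$, and each of its gate variables is within $\delta_0$ of its exact value on input $u$. A $\delta$-minimal point of $P$ restricts to a $\delta_0$-minimal point of $P_0$.*

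**Proof:** Each $(z_g-p_g)^2$ has degree at most four and absolute coefficient sum at most $25$. On the cube $[-3,3]^k$, its first and second derivatives along any $\zeta\in[-1,1]^k$ are thus bounded by $2700$. The added terms in (23) change these derivatives by at most $5400\omega$. This proves both claims about restriction, taking $\zeta$ to vanish on the gates.

Similarly, $\partial_gP$ differs from $2\omega^g(z_g-p_g)$ by at most $5400\omega^{g+1}$. So $z_g-p_g\le3000\omega$ if $z_g\ge-2$, and $z_g-p_g\ge-3000\omega$ if $z_g\le2$.

Suppose that the earlier gates have errors at most $3000\cdot25^{g-1}\omega$. Since $p_g$ is $24$-Lipschitz in the maximum norm, we have $|p_g|\le3/2$. This rules out $|z_g|>2$. Hence $|z_g-p_g|\le3000\omega$, and gate $g$ has error at most $3000\cdot25^g\omega\le\delta_0$. QED

We need one fact from coding theory. For every message length there is a binary linear code, constructible in polynomial time, with a polynomial time decoder that corrects a fraction $c_0$ of errors. Here $c_0>0$ is an absolute constant (Justesen, 1972). In $\pm1$ notation, each symbol of a codeword is a product of message symbols. Put $c_1=c_0/16$.

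**Lemma 4.3** *One can construct in polynomial time a circuit such that the polynomial (23) has $k\ge2/c_1$ variables and the following property. Let $z$ be a $\delta$-critical point, with input coordinates $u$. From any rational $\tilde z$ with $\|\tilde z-z\|\le c_1k$, one can compute in polynomial time a list of vectors, one of which is within $\theta$ of $u$ in every coordinate.*

**Proof:** Put $B=m+5$ and $\Delta=2^{-B}/(4d)$. For $i\le d$ and $j=1,\dots,2d$, the circuit computes $u_i/4+j\Delta$. Write this number as $\cos\psi_{ij}$ with $\psi_{ij}\in[0,\pi]$. By iterating $a\mapsto2a^2-1$, the circuit then computes $\cos(2^l\psi_{ij})$ for $0\le l<B$.

If these numbers are nonzero, their signs locate $\psi_{ij}$ by bisection in an interval of length $\pi2^{-B}$. They therefore determine $u_i$ to within $4\pi2^{-B}<\theta/2$.

Call $j$ *good* if, for every $i$, the number $\cos\psi_{ij}$ is at least $\Delta/3$ away from all the points $\cos(a\pi2^{-B})$, $a\in\mathbb Z$. Only those points in $[-0.8,0.8]$ matter, and they are at least $2^{-B}$ apart. So each $i$ spoils at most one $j$, and at least half of the indices $j$ are good. For good $j$, we have $|\cos(2^l\psi_{ij})|\ge\Delta/5$ for all $i$ and $l$.

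The odd map $S(a)=(3a-a^3)/2$ preserves $[-1,1]$. It satisfies $S(a)\ge11a/8$ on $[0,1/2]$ and $1-S(a)\le\frac34(1-a)$ on $[1/2,1]$. The circuit applies $S$ to each cosine $O(B+\log d)$ times. For good $j$, this brings all $dB$ values within $1/(2dB)$ of their signs.

For each $j$, the circuit next forms the products of these $dB$ values that define a codeword. For good $j$, every product has the correct sign and absolute value at least $1/2$. Finally, the circuit copies each of the $2d$ words the same number of times. It makes enough copies that they account for at least half of all $k$ variables, and that $k\ge2/c_1$.

The copies of good words account for at least $k/4$ variables. On one such copy, the mean of $|\tilde z_b-z_b|$ is therefore at most $4c_1$. By Lemma 4.2, the coordinates $z_b$ of this copy have the correct signs and satisfy $|z_b|\ge1/4$. So $\tilde z$ has the wrong sign on at most a fraction $16c_1=c_0$ of them. Decode the signs of $\tilde z$ on every copy, and list the resulting estimates of $u$, each computed to accuracy $\theta/2$. QED

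We can now prove the main result.

**Theorem 4.4** *Fix $\gamma\in(0,1)$. Consider $n\times n$ partnership games with rational payoffs in $[0,1]$ and a rational noise level $\varepsilon\ge n^{-\gamma}$.*

*(a) It is CLS-hard to find $\tilde x\in S_n$ having overlap at least $\gamma$ with $x$ for some logit equilibrium $(x,y)$.*

*(b) It is PLS-hard to find $\tilde x\in S_n$ having overlap at least $\gamma$ with $x$ for some stable logit equilibrium $(x,y)$.*

*(c) Given also a rational $\delta'>0$ in binary, it is CLS-complete to find a $\delta'$-rest point.*

**Proof:** We first prove (a) and (b) for a small constant distance, and then amplify.

*Reduction from KKT.* Scale $f$ and $\nu$ together so that the coefficients of $f$ have absolute sum at most one. Choose the least $m$ with $\theta=2^{-m}\le\min(\nu,1)/(10d)$. Form $P$ and $\delta$ as in (23), using the circuit of Lemma 4.3, and apply Theorem 3.2. Every number involved has polynomially many digits. Put $c=c_1/24$.

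Suppose that $\|\tilde x-x\|\le c$ for a logit equilibrium $(x,y)$, and let $z$ be the associated $\delta$-critical point. Let $\tilde X_b$ be the block probabilities of $\tilde x$, and set $\tilde z_b=12k\tilde X_b-4$. By (7),

$$\|\tilde z-z\|\le12kc+1\le c_1k.$$

Lemma 4.3 gives a list containing a vector $\tilde u$ within $\theta$ of $u$. Define $\bar u_i=\operatorname{sign}\tilde u_i$ if $|\tilde u_i|\ge1-2\theta$, and $\bar u_i=\tilde u_i$ otherwise. By Lemma 4.1, $\bar u$ is within $3\theta$ of $u$.

If $\bar u_i>-1$, then $u_i\ge-1+\theta$, and so $\partial_if(\bar u)\le7\theta\le\nu$. The other inequality is symmetric. Thus $\bar u$ solves KKT. We find a solution by rounding and testing every member of the list.

*Reduction from CUT.* Put $W=\sum_{i<j}w_{ij}+d$, and apply the same construction to

$$f(u)=\frac1W\Big(\sum_{i<j}w_{ij}u_iu_j+\frac12\sum_iu_i\Big),\qquad \nu=\frac1{4W}.$$

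Suppose that the equilibrium is stable. Call $i$ *fractional* if $|\bar u_i|<1$, which implies $|u_i|\le1-\theta$. If $i$ and $j$ were both fractional with $w_{ij}>0$, then $\zeta=e_i-e_j$ would give $\zeta\cdot f''\zeta\le-2/W<-\theta$. This contradicts Lemmas 4.1 and 4.2.

So for fractional $i$, the sum $\sum_jw_{ij}\bar u_j$ is an integer. Then $|\partial_if(\bar u)|\ge1/(2W)>\nu$, which is impossible. Hence $\bar u\in\{-1,1\}^d$. The KKT inequalities now say that each integer $\bar u_i\sum_jw_{ij}\bar u_j$ is at most $3/4$. Thus $\bar u$ solves CUT, and again we can test the list.

*From constant distance to constant overlap.* Choose a constant $J$ with $(1-c^2/4)^{J/2}<\gamma$. Let the players play $J$ copies of $A$ at once, with payoff $J^{-1}\sum_la_{i_lj_l}$ and noise level $\varepsilon/J$. This game has $n^J$ strategies.

A logit response in this game is the product of the logit responses to the opponent's marginals. So every logit equilibrium is a product of logit equilibria $(x^l,y^l)$ of $A$. If the product is stable, then so is each factor, as one sees by varying only that factor in (4).

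Suppose that $\tilde x$ has overlap at least $\gamma$ with $x=x^1\otimes\dots\otimes x^J$. Consider the distributions of $i_l$ under $\tilde x$, conditional on $i_1,\dots,i_{l-1}$, for all $l$ and all conditions of positive probability. There are polynomially many of them. We claim that one is within $c$ of the corresponding $x^l$.

By the Cauchy–Schwarz inequality, any two probability vectors $a,a'$ satisfy

$$\sum_i\sqrt{a_ia_i'}\le\big(1-\|a-a'\|^2/4\big)^{1/2}.$$

If the claim failed, summing successively over $i_J,\dots,i_1$ would give

$$\sum_i\min(\tilde x_i,x_i)\le\sum_i\sqrt{\tilde x_ix_i}\le(1-c^2/4)^{J/2}<\gamma,$$

a contradiction. We may therefore apply the earlier decoding to each conditional distribution and test the results.

*The noise level.* Replace every strategy by $N'$ identical copies. The logit equilibria of the new game are those of the old one, split evenly among the copies. Stability in the new game implies stability in the old one, by (4). Merging copies cannot decrease overlap. Since $\varepsilon/J\ge n^{-5}/J$, a polynomially large $N'$ ensures that $\varepsilon/J\ge(N'n^J)^{-\gamma}$. This proves (a) and (b).

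*Approximate rest points.* Return to the matrix $A$ from the first reduction, and take $\delta'=\min(\rho/2,c)$. Let $(x,y)$ be a $\delta'$-rest point, and put $x'=p(y)$ and $y'=q(x)$. Then $(x',y')$ is an exact logit equilibrium of the partnership game with payoffs

$$a_{ij}+(A(y-y'))_i+(A^T(x-x'))_j.$$

These payoffs are within $\rho$ of those of $A$, and $\|x-x'\|\le c$. So the same decoding solves KKT. Merging identical strategies preserves $\delta'$-rest points, so the noise condition can be met as before.

It remains to show that the problem in (c) lies in PPAD and in PLS. The map $(p,q)$ has Lipschitz constant $O(1/\varepsilon)$ and can be evaluated to any number of digits in polynomial time. Finding its approximate fixed points is therefore in PPAD, by the usual reduction to Sperner's lemma (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

For PLS, take the points of a fine grid in $S_n\times S_n$ as states. At a state, estimate $\|p(y)-x\|$ and $\|q(x)-y\|$ to within $\delta'/4$. If both estimates are at most $3\delta'/4$, the state is a solution. Otherwise, by (2), moving one player to her logit response raises $U$ by at least $\varepsilon\delta'^2/8$. The function $U$ is Hölder continuous and can be evaluated to any precision. A strict gain therefore remains when both the new state and $U$ are rounded to polynomially many digits. QED

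## 5 Zero Sum versus Partnership Games

We return to the speed of the dynamics (1). Take first a zero sum game $(A,-A^T)$, with the entries of $A$ in $[0,1]$. The Lyapunov function of Hofbauer and Hopkins is then $V=\varepsilon[\mathrm{KL}(x|p)+\mathrm{KL}(y|q)]$. Their calculation gives $\dot V\le-V$ and shows that $V+\varepsilon H(x)+\varepsilon H(y)$ is convex. Hence $V\ge\varepsilon\,\mathrm{KL}(x|\hat x)$, where $\hat x$ is the equilibrium strategy. Since $V\le2+2\varepsilon\log n$, every orbit satisfies

$$\|x(t)-\hat x\|^2\le4(\varepsilon^{-1}+\log n)\,e^{-t}. \tag{24}$$

In a partnership game with payoffs in $[0,1]$, inequality (3) shows that every orbit visits a $\delta$-rest point by time $(\varepsilon^{-1}+2\log n)/\delta^2$. Approaching an actual equilibrium is much harder.

**Corollary 5.1** *Fix $\gamma\in(0,1)$. Suppose that, in all games of Theorem 4.4, the orbit of (1) from uniform play reaches overlap $\gamma$ between $x(t)$ and some logit equilibrium strategy of the first player, within a time polynomial in the input length. Then every problem in CLS can be solved in polynomial time.*

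**Proof:** Use the games constructed for the parameter $\gamma/2$. They satisfy $n^{-\gamma}\le\varepsilon\le1$. Adjoin $p$ and $q$ to the state, with

$$\dot p=\varepsilon^{-1}(\operatorname{diag}(p)-pp^T)A(q-y)$$

and the analogous equation for $q$. This is a cubic system. On the complex region where each of the four vectors has norm at most $3$, its vector field is bounded and Lipschitz with constants $O(1/\varepsilon)$.

Solutions starting with norms at most $2$ are thus holomorphic and bounded in a time disc of radius $\Omega(\varepsilon)$. Over at most half that radius, the Taylor polynomial of degree $j$ has error $O(2^{-j})$, and its coefficients can be computed recursively in polynomial time. Errors, including rounding after each step, grow by at most a factor $e^{O(t/\varepsilon)}$ by time $t$. So polynomial degree and precision suffice to follow the orbit for polynomial time.

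Since $\|\dot x\|\le2$, sampling at sufficiently short intervals produces a strategy with overlap at least $\gamma/2$. Decode and test every sample. QED

If the initial state may be chosen, no complexity assumption is needed.

**Theorem 5.2** *For infinitely many $n$, there is an $n\times n$ partnership game with payoffs in $[0,1]$, a noise level $\varepsilon\ge n^{-5}$, and an orbit of (1) such that $\|x(t)-\hat x\|\ge1/8$ for every logit equilibrium $(\hat x,\hat y)$ and all $0\le t\le\exp(\sqrt n/45)$.*

**Proof:** Apply the construction of Theorem 3.2 to $P_\pm(z)=\sum_{b=1}^{10}(z_b\mp1)^2$, with $\delta=1/10$ and the same large $M$ for both. The resulting matrices $A_+$ and $A_-$ differ entrywise by $\tilde O(\eta)$.

A $\delta$-critical point of $P_\pm$ has $|z_b\mp1|\le1/20$ for all $b$. By (7), any equilibrium strategies $x^+$ of $A_+$ and $x^-$ of $A_-$ therefore satisfy $\|x^+-x^-\|\ge17/120$.

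Start the dynamics of $A_-$ at a maximiser of the perturbed potential of $A_+$, which is a logit equilibrium of $A_+$. The perturbed potential of $A_-$ can then rise by only $\tilde O(\eta)$. By (3) and the Cauchy–Schwarz inequality,

$$\|x(t)-x(0)\|^2\le t\int_0^t\|\dot x\|^2\le t\,\tilde O(\eta).$$

For large $M$ and $t\le e^{M/3}$, the orbit thus moves less than $1/60$. Finally, $n=30(7M^2+1)\le225M^2$. QED

## 6 Relation to Other Results

On the algorithmic side, Cen, Wei and Chi (2021) obtain linear convergence to the logit equilibrium of a zero sum game. For potential games, Cen, Chen and Chi (2022) reach a regularised equilibrium gap $\delta$ in a number of steps polynomial in $1/\delta$ and $1/\varepsilon$. They ask whether the dependence on accuracy can be tightened. Their gap is the larger of the two players' gains in (2). So Theorem 4.4(c) excludes running time polynomial in $\log(1/\delta)$, $1/\varepsilon$ and the size of the game, unless CLS is tractable. This holds already for two players with identical payoffs.

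Exponential lower bounds in two person potential games are known for fictitious play (Panageas et al., 2023) and for follow the regularised leader (Anagnostides, Panageas, Patris and Sandholm, 2026). They concern particular learning rules, in games where a Nash equilibrium is easy to compute. Theorem 4.4 applies to every algorithm.

In general bimatrix games, hardness of logit equilibrium at inverse polynomial noise follows from hardness of approximate Nash equilibrium (Chen, Deng and Teng, 2009). That route is unavailable for partnership games. Other hardness results for potential games use a symmetry requirement (Ghosh and Hollender, 2024), many players (Babichenko and Rubinstein, 2021; Anagnostides, Panageas and Yan, 2026), or succinctly described payoffs on a continuum of actions (Kontogiannis, Panageas and Pollatos, 2026). The last of these also proves PLS-hardness for second order conditions in constrained optimisation. The distinction between being almost at rest and being near a rest point is emphasised by Etessami and Yannakakis (2010).

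Several devices in the proof have earlier sources. Lemma 3.1 is a form of the approximation of $1/v$ by exponential sums, as in Beylkin and Monzón (2010). The penalty in $P_0$ is a chain of the terms used by Rosenbrock (1960). Geometrically decreasing gate weights go back to Krentel (1990) and are used by Fearnley et al. (2024). Shifted copies that protect the extraction of binary digits come from Daskalakis, Goldberg and Papadimitriou (2009). The main new ingredient is Theorem 3.2, which controls all logit equilibria of an explicit bimatrix game.

## 7 Conclusions

The two global convergence theorems of Hofbauer and Hopkins have very different quantitative content. Under the logit rule, the zero sum theorem comes with the rate (24). The partnership theorem has no counterpart to that rate. Unless CLS is tractable, no polynomial time procedure can even guarantee a constant overlap with an equilibrium strategy.

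These are worst case results for the logit perturbation. The payoffs in our games have polynomially many digits, and the noise level tends to zero, however slow the power, as the game grows. We make no hardness claim for a noise level independent of $n$, or for the limit in which a generic game is fixed and the noise vanishes. Between those two regimes, adding noise turns a trivial equilibrium problem into a CLS-hard one.
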